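# The Cost of Additional Ellipsoids: Matrix–Vector Lower Bounds for Norm-Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beck and Eldar proved strong duality for quadratic minimization over a complex sphere intersected with one ellipsoid, thereby avoiding a multidimensional search in robust Capon beamforming. We determine what real data or additional ellipsoids cost when the matrices are accessed through matrix–vector products. Consider a general quadratic objective, a norm constraint and a fixed number $q\ge1$ of ellipsoids, with normalized data and dimension $n$ at least a fixed power of $1/\varepsilon$. In the real domain, and in the complex domain for even $q$, every randomized algorithm needs $\Omega(\varepsilon^{-(q+1)/2}\log n)$ products to reach accuracy $\varepsilon$. A Krylov method attains this bound up to logarithmic factors. In particular, the optimal exponent for the Celis–Dennis–Tapia problem is $1$, and in the complex domain a second ellipsoid raises the exponent from at most $1/2$ to exactly $3/2$. For odd $q\ge3$ in the complex domain, the exponent lies between $q/2$ and $(q+1)/2$.

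**Index Terms**—Celis–Dennis–Tapia problem, nonconvex quadratic optimization, query complexity, robust Capon beamforming.

## I. INTRODUCTION

The Capon beamformer extracts a signal with steering vector $a$ from array data with covariance $R$ by using weights proportional to $R^{-1}a$. When $a$ is uncertain, its robust version substitutes the minimizer of $a^*R^{-1}a$ over an uncertainty set [1]. Adding a norm constraint [2] and allowing an ellipsoidal set leads to

$$\min\{a^*R^{-1}a:\ \|a\|^2=n,\ (a-a_0)^*D(a-a_0)\le\rho\}.\tag{1}$$

Li, Stoica and Wang [2] expected (1) to require a two-dimensional search for the Lagrange multipliers. Beck and Eldar [3] showed that it does not. Using the complex S-lemma of Fradkov and Yakubovich [4], they established strong duality for (1), with an arbitrary quadratic objective.

Their argument needs Hermitian data and a single ellipsoid, and both restrictions matter. The ellipsoids in [5] are real ellipsoids in $\mathbb R^{2n}$, and the designs in [6] combine several constraints. The real problem with a ball in place of the sphere is the Celis–Dennis–Tapia (CDT) problem [7]. It can have a duality gap, and stronger relaxations for it are still being developed [8].

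A duality gap rules out only one method. For any fixed number of constraints the problem remains polynomially solvable [9], [10], and CDT can be solved in $O(n^6)$ operations [11]. This leaves the question behind [2] and [3] unanswered: *must one pay for a search over the multipliers, or can some other method avoid it?*

We answer this question for algorithms that access the matrices through products with vectors. One eigenvalue computation to accuracy $\varepsilon$ costs about $\varepsilon^{-1/2}\log n$ products. A grid of spacing $\sqrt\varepsilon$ in $q$ multipliers has about $\varepsilon^{-q/2}$ points. Our main theorem states that, with $q$ real ellipsoids or an even number $q$ of complex ones, no algorithm beats the product of these two numbers in high dimension. Table I summarizes the results.

**TABLE I.** Exponent of $1/\varepsilon$ in the number of products, for a general quadratic objective and $n$ polynomially large in $1/\varepsilon$

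| Domain | Number of ellipsoids | Exponent |
|---|---|---|
| real | $q\ge1$ | $(q+1)/2$ |
| complex | $q=1$ | at most $1/2$ |
| complex | even $q\ge2$ | $(q+1)/2$ |
| complex | odd $q\ge3$ | between $q/2$ and $(q+1)/2$ |

For a single constraint, methods using about $\varepsilon^{-1/2}$ products are known [12], [13], as are lower bounds of this order [14], [15]. We know of no earlier lower bound in this model whose exponent grows with the number of constraints. Following Simchowitz, El Alaoui and Recht [14], we plant a vector in a random matrix. We use a negatively spiked Wishart matrix, as in [16], and the conditioning property of Wishart matrices used in [17]. The new ingredients are a trace inequality showing that products cannot be shared between candidate locations of the planted vector, and an encoding of about $\varepsilon^{-q/2}$ candidates by $q$ ellipsoids.

These are worst-case bounds, and they do not apply to methods that factor the matrices. For the pure Capon objective, our lower bound uses one extra ellipsoid.

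Section II formulates the problem. Section III proves the lower bound, and Section IV gives the matching algorithm. Section V returns to beamforming.

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the pseudoinverse by $G^\dagger$. Semicolons stack vectors in a column. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $q$.

## II. PROBLEM FORMULATION AND MATHEMATICAL BACKGROUND

We consider

$$\text{(QP)}\qquad\min_{z\in\mathbb F^n}\{f_0(z):\ \|z\|=1,\ f_j(z)\le0,\ j=1,\dots,q\},$$

where

$$f_j(z)=z^*A_jz+2\Re(b_j^*z)+c_j,\qquad A_j=A_j^*,\quad\|A_j\|\le1,\quad\|b_j\|\le1.\tag{2}$$

An *$\varepsilon$-solution* is a unit vector with $f_0(z)\le\mathrm{val(QP)}+\varepsilon$ and $f_j(z)\le\varepsilon$ for $j\ge1$. The *ball version* has $\|z\|\le1$ in place of $\|z\|=1$.

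An algorithm is given all $b_j$ and $c_j$. In one *query* it chooses a vector $v$ and receives $A_0v,\dots,A_qv$. Queries may be adaptive and random, and all other computation is free. The algorithm *solves* (QP) if it returns an $\varepsilon$-solution with probability at least $2/3$ on every feasible instance.

We need the following special case of the result of Beck and Eldar.

**Theorem II.1 (Strong Duality [3]):** Let $\mathbb F=\mathbb C$ and $q=1$, and suppose that $f_1<0$ at some unit vector. Then

$$\mathrm{val(QP)}=\max_{\alpha\ge0,\ \beta\in\mathbb R}\ \inf_z\ \{f_0(z)+\alpha f_1(z)+\beta(\|z\|^2-1)\}.$$

We also use standard facts about Gaussian matrices.

**Lemma II.1 ([18], [19]):** Let $G$ be an $a\times b$ real standard Gaussian matrix with $a\ge b$.

1. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$.
2. If $a\ge b+2$, then $\mathbb E\|G^\dagger\|_F^2=b/(a-b-1)$.
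3. For a fixed matrix $S$, $\mathbb E\|SG\|\le\|S\|_F+\sqrt b\,\|S\|$.

Moreover, a real or complex square Gaussian matrix of fixed order satisfies $\Pr(\|G^{-1}\|>t)=O(1/t)$.

## III. LOWER BOUND ON THE NUMBER OF QUERIES

**Theorem III.1 (Lower Bound):** Let $q\ge1$, and suppose that $\mathbb F=\mathbb R$, or that $\mathbb F=\mathbb C$ and $q$ is even. There exist $c,C>0$ such that, for $\varepsilon\le c$ and $n\ge\varepsilon^{-C}$, every algorithm that solves (QP) needs at least

$$c\,\varepsilon^{-(q+1)/2}\log n$$

queries in the worst case. The same holds for the ball version. Both statements remain true if $A_1,\dots,A_q$ are required to be positive definite with condition number at most $3$.

For odd $q\ge3$ in the complex domain, repeating a constraint gives the bound with exponent $q/2$.

The proof has three parts. We first show that it is expensive to decide whether a random matrix nearly annihilates a vector in one of $L$ known subspaces. We then scan these subspaces with a $q$-parameter matrix pencil, and finally turn the pencil into an instance of (QP).

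### A. Searching for a Hidden Null Vector

Let $\ell\ge4$ be an integer, let $r$ be a multiple of $\ell^q$, and put $M=\ell r$ and $\alpha=1/\ell$. Regard $\mathbb C^r$ as $\mathbb R^{2r}$, and write

$$\mathbb R^{M+r}=\mathbb R^{M-3r}\oplus\mathbb C^r\oplus\mathbb C^r.$$

Label the coordinates of $\mathbb C^r$ by vectors $\beta\in\{0,\dots,\ell-1\}^q$, using each label equally often. For $\varphi\in\mathbb R^q$, let $U(\varphi)$ multiply each coordinate labeled $\beta$ by $e^{\mathrm i\beta^T\varphi}$. Define

$$H(\varphi)=\{(w;\zeta;U(\varphi)\zeta)\},$$

a real subspace of dimension $d=M-r$.

The *candidates* $\varphi^1,\dots,\varphi^L$ are the points whose coordinates are multiples of $2\pi/\ell$ in $[0,2\arctan\frac14]$. Their number satisfies $(\ell/13)^q\le L\le\ell^q$. With $U_k=U(\varphi^k)$, the orthogonal projection onto $H(\varphi^k)$ is $\Pi_k=E_0+E_k$, where

$$E_0=\begin{pmatrix}I&0&0\\0&I/2&0\\0&0&I/2\end{pmatrix},\qquad E_k=\frac12\begin{pmatrix}0&0&0\\0&0&U_k^T\\0&U_k&0\end{pmatrix}.$$

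Direct computation and the orthogonality of the discrete Fourier basis give

$$\operatorname{tr}E_0^2=(1-2\alpha)M,\qquad\operatorname{tr}E_k^2=\alpha M\ \ (k\ge1),\qquad\operatorname{tr}E_jE_k=0\ \ (j\ne k).\tag{3}$$

Consider two distributions of an $M\times(M+r)$ matrix $G$.

- *Null:* $G$ is standard Gaussian.
- *Planted:* $k$ is uniform on $\{1,\dots,L\}$, $u\sim\mathcal N(0,\Pi_k/d)$, and, given $u$, the rows of $G$ are independent $\mathcal N(0,(I+Muu^T)^{-1})$ vectors.

In the planted case $\mathbb E\|Gu\|^2\le1$, while $\|G\|$ is of order $\sqrt M$. Below, $o(1)$ refers to $M\to\infty$ and is uniform over algorithms and admissible parameters.

**Proposition III.1:** Suppose that $\ell,L,T\le M^{1/100}$ and $T\le L\ell(\log M)/2000$. For any test that makes $T$ products with $W=G^TG$, the acceptance probabilities under the two distributions differ by at most $0.1+o(1)$.

The factor $L\ell$ comes from the following deterministic lemma.

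**Lemma III.1:** Let $N_0,\dots,N_L$ be real strictly lower triangular $T\times T$ matrices such that, for some $\sigma>0$,

$$N_0N_0^T+\sigma\sum_{k=1}^LN_kN_k^T\preceq I.\tag{4}$$

Then at least $0.9L$ indices $k\ge1$ satisfy

$$\|(I+N_0+N_k)^{-1}\|^2\le T^2\exp\Big(1+\frac{10T}{\sigma L}\Big).$$

*Proof:* Put $X=(I+N_0)^{-1}$. Since $N_0$ is a nilpotent contraction, $\|X\|\le T$. The diagonal entries of $X$ equal one and $XN_0=I-X$, so

$$\sigma\sum_{k\ge1}\|XN_k\|_F^2\le\operatorname{tr}\big(X(I-N_0N_0^T)X^T\big)=\operatorname{tr}(X+X^T-I)=T.$$

Hence $\|XN_k\|_F^2\le10T/(\sigma L)$ for at least $0.9L$ indices.

For strictly triangular $N$, the singular values $s_1\ge\dots\ge s_T$ of $I+N$ have product one, and $\sum_is_i^2=T+\|N\|_F^2$. This yields Carleman's inequality

$$\|(I+N)^{-1}\|^2=\prod_{i<T}s_i^2\le\exp\sum_{i<T}(s_i^2-1)\le\exp(1+\|N\|_F^2).$$

Apply it to $N=XN_k$ and use $(I+N_0+N_k)^{-1}=(I+XN_k)^{-1}X$. ∎

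*Proof of Proposition III.1:* We may assume that the test is deterministic and that its queries $v_1,\dots,v_T$ are orthonormal. The total variation distance between the two laws of its answers is the null expectation of $(1-\Lambda)_+$, where $\Lambda$ is their likelihood ratio. It therefore suffices to show that $\Lambda\ge0.9-o(1)$ with null probability $1-o(1)$.

*1) The answers under the null distribution.* Put $W_0=W$ and

$$y_t=\frac{W_{t-1}v_t}{(v_t^TW_{t-1}v_t)^{1/2}},\qquad W_t=W_{t-1}-y_ty_t^T.$$

The vectors $y_1,\dots,y_t$ carry the same information as the first $t$ answers. Given them, $W_t$ is a standard Wishart matrix with $M-t$ degrees of freedom on $\{v_1,\dots,v_t\}^\perp$. Moreover, $y_t$ is $\chi_tv_t$ plus the projection of a standard Gaussian vector $g_t$ onto this complement. Here $\chi_t^2$ is chi-squared with $M-t+1$ degrees of freedom, and $\chi_t,g_t$ are independent of each other and of the past. As in [17], these facts follow by induction: rotate the rows of a Gaussian factor of $W_{t-1}$ so that its product with $v_t$ lies along the first axis.

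Let $\xi_t=y_t/\sqrt M-v_t$, so that $\mathbb E\|\xi_t-g_t/\sqrt M\|^2=O(T/M)$. For $0\le j,k\le L$, each of the quantities

$$\xi_s^TE_jE_k\xi_t-\delta_{st}\frac{\operatorname{tr}E_jE_k}{M}\quad(\text{all }s,t),\qquad v_s^TE_k\xi_t\quad(s\le t)\tag{5}$$

has mean absolute value $O(\sqrt{T/M})$. For the second kind, we used that $v_s$ is independent of $g_t$. There are $O(M^{0.04})$ such quantities. By Markov's inequality, with probability $1-o(1)$ all of them are at most $M^{-0.4}$ in absolute value. We work on this event.

*2) Most candidates have a small resolvent.* Let $V,Y,\Xi$ have columns $v_t,y_t,\xi_t$. Let $N_k$ be the strictly lower triangular part of $V^TE_k\Xi/(1-\alpha)$. By (3) and (5), the Gram matrix of

$$\big[\,E_0\Xi/\sqrt{1-2\alpha},\ \ E_1\Xi/\sqrt\alpha,\ \dots,\ E_L\Xi/\sqrt\alpha\,\big]$$

is within $O(M^{-1/3})$ of the identity in norm. Multiply the displayed matrix by $V^T$ and delete the entries with $s\le t$ in each block. By (5), the deletion has norm $O(M^{-1/3})$. Therefore

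$$(1-\alpha)^2\Big(\frac{N_0N_0^T}{1-2\alpha}+\frac1\alpha\sum_{k\ge1}N_kN_k^T\Big)\preceq\big(1+O(M^{-1/3})\big)I.$$

Since $(1-2\alpha)/(1-\alpha)^2\le1-\alpha^2$ and $\alpha^2\ge M^{-0.02}$, condition (4) holds for large $M$ with $\sigma=\ell-2\ge\ell/2$. By Lemma III.1, at least $0.9L$ candidates satisfy

$$\|(I+N_0+N_k)^{-1}\|^2=O(M^{0.03}).\tag{6}$$

It remains to show that each such candidate has likelihood ratio at least $1-o(1)$.

*3) A Gaussian integral.* Fix $k$ satisfying (6), and put $N=N_0+N_k$. Given $u$, write $\omega=1+M\|u\|^2$. The likelihood ratio of $G$ is $\omega^{M/2}\exp(-Mu^TWu/2)$. By step 1, its conditional expectation given the answers is

$$\Lambda(u)=\omega^{T/2}\exp\Big(-\frac M2\|Y^Tu\|^2\Big)\Big(1-\frac{M\|V^Tu\|^2}{\omega}\Big)^{-(M-T)/2}.\tag{7}$$

We compare this with

$$\Lambda_0(u)=M^{T/2}\exp\Big(-\frac M2\|Y^Tu\|^2+\frac M2\|V^Tu\|^2\Big).$$

Let $\Gamma$ be the covariance of $(Y^Tu;\sqrt M\,V^Tu)$ for $u\sim\mathcal N(0,\Pi_k/d)$, and put

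$$\mathcal M=\Gamma+\operatorname{diag}(I/M,-I),\qquad\Gamma=\frac{1}{1-\alpha}[V+\Xi,\ V]^T\Pi_k[V+\Xi,\ V].$$

Subtract the second block row and column of $\mathcal M$ from the first. By (5), the result is within $O(M^{-1/3})$ in norm of

$$\mathcal M_0=\begin{pmatrix}0&(I+N)^T\\I+N&\Gamma_{22}-I\end{pmatrix}.$$

The matrix $\mathcal M_0$ has $T$ positive and $T$ negative eigenvalues, and $|\det\mathcal M_0|=1$. By (6), $\|\mathcal M_0^{-1}\|=O(M^{0.03})$. Hence $\mathcal M$ has the same inertia, $|\det\mathcal M|=1+o(1)$ and $\|\mathcal M^{-1}\|=O(M^{0.03})$.

The leading block of $\mathcal M$ is positive definite, so its Schur complement is negative definite. This complement equals $\Gamma'-I$, where

$$\Gamma'=\Gamma_{22}-\Gamma_{21}(\Gamma_{11}+I/M)^{-1}\Gamma_{12}.$$

Thus $\Gamma'\prec I$ and $\|(I-\Gamma')^{-1}\|=O(M^{0.03})$. The matrix $\Gamma'$ is the covariance of $\sqrt M\,V^Tu$ after reweighting by $\exp(-M\|Y^Tu\|^2/2)$. Integrating the two exponential factors in turn gives

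$$\mathbb E_u\Lambda_0(u)=\big[\det(\Gamma_{11}+I/M)\det(I-\Gamma')\big]^{-1/2}=|\det\mathcal M|^{-1/2}=1+o(1).$$

*4) Comparison.* Reweight the law of $u$ by $\Lambda_0$ and normalize. The new law is centered Gaussian. It differs from the old one only on the range of $\Pi_k[V,Y]$, which has dimension at most $2T$. The first exponential factor decreases the covariance, and the second increases it by a factor of at most $\|(I-\Gamma')^{-1}\|$. The component of $u$ in this range therefore has mean square $O(M^{-0.96})$.

Consequently, with probability $1-o(1)$ under the new law,

$$\|V^Tu\|^2\le M^{-0.9},\qquad\big|\|u\|^2-1\big|\le M^{-1/3}.$$

For such $u$, (7) and the inequality $(1-x)^{-1}\ge e^x$ give $\Lambda(u)\ge(1-o(1))\Lambda_0(u)$. Hence $\mathbb E_u\Lambda(u)\ge1-o(1)$, and averaging over $k$ completes the proof. ∎

### B. A Pencil That Scans the Candidates

Let $x=(w;\zeta_0;\dots;\zeta_{q\ell})$, with $w\in\mathbb R^{M-3r}$ and $\zeta_i\in\mathbb C^r$. For $i=(j-1)\ell+h$ with $1\le j\le q$ and $1\le h\le\ell$, let $D_i$ project onto the coordinates whose label satisfies $\beta_j\ge h$. For $\tau\in\mathbb R^q$, define $P(\tau)x$ by stacking

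$$M^{-1/2}G(w;\zeta_0;\zeta_{q\ell}),\qquad\rho_i=(I-\mathrm i\tau_jD_i)\zeta_i-(I+\mathrm i\tau_jD_i)\zeta_{i-1}\quad(1\le i\le q\ell).\tag{8}$$

Since $\mathbb C^r$ is identified with $\mathbb R^{2r}$, this is a real pencil $P(\tau)=P_0+\sum_j\tau_jP_j$.

Put $\varphi_j=2\arctan\tau_j$. The matrix $(I-\mathrm i\tau_jD_i)^{-1}$ is a contraction. Its product with $I+\mathrm i\tau_jD_i$ multiplies the selected coordinates by $e^{\mathrm i\varphi_j}$ and fixes the others. By the Cauchy–Schwarz inequality,

$$\|\zeta_i\|\le\|\zeta_0\|+\sqrt{q\ell}\,\|\rho\|,\qquad\|\zeta_{q\ell}-U(\varphi)\zeta_0\|\le\sqrt{q\ell}\,\|\rho\|.\tag{9}$$

**Lemma III.2:** Suppose that $\ell\le M^{1/100}$. Under both distributions, $\|G\|\le3\sqrt M$ with probability $1-o(1)$. In addition:

1. In the planted case, with probability $1-o(1)$, there are $\tau\in[0,\frac14]^q$ and a unit vector $x$ with $\|P(\tau)x\|^2\le\ell^{-4}$.
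2. In the null case, with probability at least $0.9-o(1)$, we have $\|P(\tau)x\|\ge c\|x\|/\ell$ for all $\tau\in\mathbb R^q$ and all $x$.

*Proof:* The norm bound follows from Lemma II.1, since a planted matrix is a standard Gaussian matrix times a contraction.

For part 1, take $\tau$ corresponding to $\varphi^k$, and extend $u$ to a vector $x$ with $\rho=0$. Then $\|x\|\ge\|u\|$ and $\mathbb E\|P(\tau)x\|^2\le1/M$. Since $\|u\|\to1$ in probability, Markov's inequality proves the claim.

For part 2, write $G=[G_1,G_2]$, where $G_1$ has $M-3r$ columns. Projecting $G_2$ onto the orthogonal complement of the range of $G_1$ gives a $3r\times4r$ standard Gaussian matrix $G_3$. With probability at least $0.9-o(1)$,

$$\|G_1^\dagger\|\le\ell/\sqrt M,\qquad\|G_3\|\le4\sqrt r,\qquad\|G_1^\dagger G_2\|\le30\sqrt\ell,\tag{10}$$

$$\|G_3(\zeta;U(\varphi)\zeta)\|\ge0.1\sqrt r\,\|\zeta\|\quad\text{for all }\varphi,\zeta.\tag{11}$$

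The first two bounds in (10) follow from part 1 of Lemma II.1. The third follows from parts 2 and 3 and Markov's inequality, because $\mathbb E\|G_1^\dagger\|_F\le\sqrt\ell$ and the first bound gives $\sqrt{4r}\,\|G_1^\dagger\|\le2\sqrt\ell$.

For fixed $\varphi$, the restriction of $G_3$ to the graph of $U(\varphi)$ is a $3r\times2r$ Gaussian matrix. Its smallest singular value exceeds $0.2\sqrt r$ except with probability $2e^{-r/200}$. Since $U$ is periodic and $O(\ell)$-Lipschitz, a net of $O(\ell^q)$ points proves (11).

Now let $\|P(\tau)x\|\le1$. Then $\|G_3(\zeta_0;\zeta_{q\ell})\|\le\sqrt M$, so (9)–(11) give

$$0.1\sqrt r\,\|\zeta_0\|\le\sqrt M+4\sqrt{rq\ell}.$$

Thus $\|\zeta_0\|=O(\sqrt\ell)$, and by (9) the same holds for every $\zeta_i$. Finally,

$$w=G_1^\dagger G(w;\zeta_0;\zeta_{q\ell})-G_1^\dagger G_2(\zeta_0;\zeta_{q\ell})$$

has norm $O(\ell)$ by (10). Hence $\|x\|=O(\ell)$. ∎

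### C. Proof of Theorem III.1

We assume the events of Lemma III.2. All matrices constructed so far are real. When $\mathbb F=\mathbb C$ we let them act on complex vectors, which preserves the singular value bounds.

*1) Replacing the parameters by shifts.* Let $J=\lceil\log_2\ell\rceil$ and $\kappa=(2q)^{-1/2}$. Let $y=(y_\gamma)$ consist of blocks of the size of $x$, indexed by $\gamma\in\{0,\dots,J\}^q$. Define

$$(S_jy)_\gamma=y_{\gamma+e_j},\qquad By=P_0y_0+\sum_jP_jy_{e_j},$$

where blocks outside the index range are zero. Put

$$F_\tau(y)=\kappa^2\sum_j\|(S_j-\tau_jI)y\|^2+\|By\|^2.$$

We claim that in the null case

$$F_\tau(y)\ge c\|y\|^2/\ell^2\quad\text{for all }\tau\in\mathbb R^q.\tag{12}$$

If some $|\tau_j|\ge\frac12$, then $S_j^{J+1}=0$ gives $\|(S_j-\tau_jI)^{-1}\|\le2^{J+2}\le8\ell$, which suffices. Otherwise, summing a geometric recursion in each coordinate in turn gives

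$$\|y\|\le2^q\Big(\|y_0\|+\sum_j\|(S_j-\tau_jI)y\|\Big).$$

Also $P(\tau)y_0=By-\sum_jP_j(y_{e_j}-\tau_jy_0)$ has norm $O(F_\tau(y)^{1/2})$. Lemma III.2 now proves (12).

To reach a prescribed dimension, we may append coordinates to $y$ on which $S_j=0$ and $B$ is the identity. This preserves (12).

*2) The quadratic functions.* Introduce $s\in\mathbb R^q$. When $\mathbb F=\mathbb C$, its entries are the real and imaginary parts of $q/2$ complex variables. This is the only use of the parity of $q$. Define

$$\begin{aligned}\nu&=\|y\|^2-\kappa^2\textstyle\sum_j\|S_jy\|^2+\|s\|^2-1,\\g&=\kappa^2\textstyle\sum_j\|S_jy\|^2+\|By\|^2-\|s\|^2,\\h_j&=\kappa\,\Re(y^*S_jy)-s_j.\end{aligned}$$

Let $z$ collect the variables $y$ and $s$, after a known diagonal scaling of $y$ by factors in $[2^{-1/2},1]$, chosen so that $\nu=\|z\|^2-1$. Direct expansion gives

$$F_{s/\kappa}(y)=g-2s^Th+\|s\|^2(\|y\|^2-1),\qquad\|y\|^2-1=\nu+g-\|By\|^2.\tag{13}$$

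If $\nu\le0$, then $\|s\|\le1$, and (13) implies $F_{s/\kappa}(y)\le(1+\|s\|^2)(g+\|h\|)$. Therefore

$$0\le F_{s/\kappa}(y)\le2(g+\|h\|)\quad\text{whenever }\|z\|\le1.\tag{14}$$

Let $p_0,\dots,p_q$ be the vertices of a simplex in $\mathbb R^q$ that has centroid zero and contains the ball of radius $2$. Set

$$\tilde f_j=g+p_j^Th+K_j\nu,\qquad K_1=\dots=K_q=K,\quad K_0=-(2q+2)(K+1).$$

Choose the constant $K$ so large that the Hessians of $\tilde f_1,\dots,\tilde f_q$ are positive definite with condition number at most $3$. Our instance is

$$f_j=(\tilde f_j-\ell^{-3})/K',$$

where the constant $K'$ ensures (2). The matrix $G$ enters only through $B^TB$. Thus $b_j$ and $c_j$ do not depend on $G$, and a query can be answered with at most two real products with $W$.

*3) The planted case.* Take $\tau$ and $x$ from Lemma III.2. Let $y$ be the unit vector with $y_\gamma$ proportional to $\tau^\gamma x$, and let $s=\kappa\tau$. The blocks with $\gamma_j=J$ have total squared norm at most $16^{-J}\le\ell^{-4}$, and $S_jy=\tau_jy$ on all other blocks. Also $\|By\|^2\le\ell^{-4}$. Hence $\nu,g,h$ are all $O(\ell^{-4})$.

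After normalizing $z$, we have $f_j(z)\le0$ for every $j$, provided $\ell$ is large. The instance is therefore feasible, with value at most zero.

*4) The null case.* Suppose that $\|z\|\le1$ and $\tilde f_j(z)\le\eta$ for all $j$. The vector $h/\|h\|$ (zero if $h=0$) is the midpoint of the centroid and a point of the simplex. Its barycentric coordinates $\lambda_j$ are thus at least $1/(2q+2)$, so $\sum_j\lambda_jK_j\le-1$. Averaging the inequalities with these weights gives

$$g+\|h\|+|\nu|\le\eta.$$

By (14), $|\nu|\le\eta$ and $\|By\|^2\le F_{s/\kappa}(y)\le2\eta$. Next,

$$g+2\|h\|\le\max_j(g+p_j^Th)\le(K+1)\eta.$$

Together with $g+\|h\|\ge0$, this gives $g\ge-(K+1)\eta$. By (13), $\|y\|^2\ge1-(K+4)\eta$, and now (12) forces $\eta\ge c/\ell^2$. We conclude that

$$\max_j\tilde f_j(z)\ge c/\ell^2\quad\text{whenever }\|z\|\le1.\tag{15}$$

*5) Conclusion.* Take $\ell=\lfloor c'\varepsilon^{-1/2}\rfloor$, with $c'$ so small that (15) implies $\max_jf_j>\varepsilon$ on the unit ball. Let $r$ be the largest multiple of $\ell^q$ for which the construction fits in dimension $n$, and pad. If $n\ge\varepsilon^{-C}$ with $C$ large, then $M\ge\sqrt n$, and Proposition III.1 applies with $T=\lfloor L\ell(\log M)/2000\rfloor$.

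Given an algorithm that uses at most $T'$ queries, run it on this instance. Accept if its output lies in the unit ball and satisfies $\max_jf_j(z)\le\varepsilon$. This test uses at most $2T'+2$ products with $W$. It accepts with probability at least $2/3-o(1)$ in the planted case and at most $0.1+o(1)$ in the null case. By Proposition III.1,

$$2T'+2>T\ge c\,\ell^{q+1}\log n.$$

The argument covers both the sphere and the ball. ∎

## IV. A MATCHING ALGORITHM

**Theorem IV.1 (Upper Bound):** Let $q\ge0$ and $0<\varepsilon\le1/3$. In either domain, $O(\varepsilon^{-(q+1)/2}\log^{q+1}(n/\varepsilon))$ queries suffice to find an $\varepsilon$-solution of a feasible instance of (QP) with probability at least $1-\varepsilon$. The same holds for the ball version.

We restrict the problem to a Krylov subspace. The next lemma shows that such a restriction is accurate even without convexity. Its proof combines Ky Fan's trace principle with the fixed point argument familiar from minimax theory. Describing systems of quadrics through the eigenspaces of their linear combinations goes back to Agrachev; see [20].

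**Lemma IV.1:** Let $Q_1,\dots,Q_m$ be Hermitian, and write $Q(\lambda)=\sum_j\lambda_jQ_j$ and $\psi(x)=(x^*Q_jx)_{j=1}^m$. Let $H(\lambda)$ be the compression of $Q(\lambda)$ to a subspace $\mathcal V$ of dimension greater than $m$. With $\mu_i$ denoting the $i$th smallest eigenvalue, suppose that

$$\sum_{i=1}^{m+1}\big[\mu_i(H(\lambda))-\mu_i(Q(\lambda))\big]\le\eta\quad\text{for all }\|\lambda\|\le1.\tag{16}$$

Then for every unit vector $x$ there is a unit vector $y\in\mathcal V$ with $\|\psi(y)-\psi(x)\|\le\eta$.

*Proof:* After subtracting multiples of $I$, we may assume that $\psi(x)=0$. Fix $a>\eta$, and let $\Pi$ project onto $\mathcal V$. For a unit vector $x'$ with $\|\psi(x')\|<a-\eta$, put

$$y(\lambda)=(aI-H(\lambda))_+\Pi x',$$

where the subscript denotes the positive part.

Suppose that $y(\lambda)=0$, and let $j$ be the number of eigenvalues of $H(\lambda)$ below $a$. Then $x'$ is orthogonal to the corresponding eigenvectors. If $j\le m$, Ky Fan's principle gives

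$$\sum_{i\le j+1}\mu_i(Q(\lambda))\le\sum_{i\le j}\mu_i(H(\lambda))+\lambda^T\psi(x')<\sum_{i\le j+1}\mu_i(H(\lambda))-\eta.$$

This contradicts (16), whose terms are nonnegative by interlacing. Hence $j\ge m+1$.

For each $\lambda$, the vectors $x'$ with $y(\lambda)=0$ thus form a set of codimension at least $m+1$. This family of sets is semialgebraic and has $m$ parameters, so its union has positive codimension. We can therefore choose $x'$ so that $y(\lambda)\ne0$ on the whole unit ball.

If $\psi(y(\lambda))=0$ for some $\lambda$, we are done. Otherwise, Brouwer's theorem gives a fixed point of $\lambda\mapsto\psi(y(\lambda))/\|\psi(y(\lambda))\|$. There, $\|\psi(y)\|=y^*H(\lambda)y\le a\|y\|^2$. Normalize $y$ and let $a\downarrow\eta$. ∎

*Proof of Theorem IV.1:* A slack coordinate reduces the ball version to (QP). Put $m=q+2$ and $\eta=c\varepsilon$. We may assume that $n>m$. On $\mathbb F^{n+1}$, consider the $m$ matrices

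$$\begin{pmatrix}A_j&b_j\\b_j^*&0\end{pmatrix}\quad(0\le j\le q),\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Draw a Gaussian matrix $\Omega\in\mathbb F^{(n+1)\times(m+1)}$. Let $\omega$ range over the $b_j$ and the columns of $\Omega$ with their last entry deleted. With $D=\lceil C\eta^{-1/2}\log(n/\varepsilon)\rceil$, define

$$\mathcal K=\operatorname{span}\Big\{\Big(\sum_{j=0}^q\lambda_jA_j\Big)^i\omega:\ \lambda\in\mathbb R^{q+1},\ 0\le i\le D\Big\}.$$

The coefficients $\omega_\beta$ of the monomials $\lambda^\beta$ satisfy $\omega_\beta=\sum_jA_j\omega_{\beta-e_j}$. Thus $O(D^{q+1})$ queries produce $\mathcal K$ and the restrictions of all $f_j$ to it. The space $\mathcal V=\mathcal K\oplus\mathbb F$ contains the columns of $p(Q(\lambda))\Omega$ for every $\lambda$ and every polynomial $p$ of degree at most $D$.

We verify (16) by the standard Chebyshev argument; compare [21]. Fix an $\eta$-net of the unit ball in $\mathbb R^m$. For a net point $\lambda$, let $U$ contain orthonormal eigenvectors for the eigenvalues $\mu_1\le\dots\le\mu_{m+1}$ of $Q(\lambda)$. By Lemma II.1, with probability at least $1-\varepsilon$, the matrix $\Omega'=\Omega(U^*\Omega)^{-1}$ has norm at most $\Theta=(n/\varepsilon)^{O(1)}$ at every net point.

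For $i\le m+1$, there is a Chebyshev polynomial $p$ of degree at most $D$ with $|p|\le1$ on the spectrum above $\mu_i+\eta$, and $|p|\ge\Theta/\sqrt\eta$ on $(-\infty,\mu_i]$. Apply $p(Q(\lambda))$ to a combination of the first $i$ columns of $\Omega'$ with a unit coefficient vector. Since $U^*\Omega'=I$, the result has norm at least $\Theta/\sqrt\eta$, while its spectral component above $\mu_i+\eta$ has norm at most $\Theta$. Its Rayleigh quotient is therefore at most $\mu_i+O(\eta)$.

By the Courant–Fischer theorem and the Lipschitz continuity of eigenvalues, (16) holds with $O(\eta)$ in place of $\eta$.

Apply Lemma IV.1 to $(\bar z;1)/\sqrt2$, where $\bar z$ solves (QP). It yields a unit vector $(x;t)\in\mathcal V$ with $|t|^2=\frac12+O(\eta)$, and we may rotate it so that $t>0$. Then $z=x/\|x\|\in\mathcal K$ satisfies $|f_j(z)-f_j(\bar z)|\le\varepsilon$ for all $j$. Minimizing $f_0$ over the unit vectors of $\mathcal K$ subject to $f_j\le\varepsilon$ for $j\ge1$ therefore gives an $\varepsilon$-solution, with no further queries. ∎

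Taking $q=1$ and $\mathbb F=\mathbb R$ in Theorems III.1 and IV.1 shows that, for $n\ge\varepsilon^{-C}$, the query complexity of the CDT problem is $1/\varepsilon$ up to logarithmic factors.

## V. APPLICATION TO ROBUST BEAMFORMING

### A. One Complex Ellipsoid

For (1), strong duality saves a factor $\varepsilon^{-1/2}$ over Theorem IV.1.

**Proposition V.1:** If $\mathbb F=\mathbb C$, $q=1$ and $\varepsilon\le1/3$, then (QP) can be solved with $O(\varepsilon^{-1/2}\log(n/\varepsilon)\log(1/\varepsilon))$ queries.

*Proof:* Put $\eta=\varepsilon/52$. For $\lambda\in[0,1]$, Theorem IV.1 with $q=0$ gives an $\eta$-minimizer $z_\lambda$ of $(1-\lambda)f_0+\lambda f_1$ on the sphere, with failure probability at most $\eta$.

By feasibility, $f_1(z_1)\le\eta$. If $f_1(z_0)\le\varepsilon/2$, return $z_0$. Otherwise, $O(\log(1/\varepsilon))$ bisection steps give $\lambda<\lambda'\le\lambda+\eta$ with

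$$f_1(z_\lambda)>\varepsilon/2\ge f_1(z_{\lambda'}).$$

Since $|f_j-c_j|\le3$ on the sphere, both points are $13\eta$-minimizers for the parameter $\lambda$.

Weight the two points so that the average of $f_1$ is $\varepsilon/2$, and let $\bar f_0$ be the corresponding average of $f_0$. Then

$$(1-\lambda)(\bar f_0-\mathrm{val(QP)})+\lambda\varepsilon/2\le\varepsilon/4,$$

so $\bar f_0\le\mathrm{val(QP)}+\varepsilon/2$.

Now restrict the problem to the span of the two points, with the constraint $f_1\le\varepsilon$. This problem is strictly feasible. Averaging its Lagrangian over the two points shows that its dual value is at most $\bar f_0$. By Theorem II.1, its minimizer is an $\varepsilon$-solution. ∎

### B. The Capon Objective With Several Ellipsoids

The objective in Section III has a linear term, which the Capon objective lacks. One extra ellipsoid removes it.

**Proposition V.2:** Under the hypotheses of Theorem III.1, its lower bound also holds for minimizing $a^*R^{-1}a$ over the unit sphere intersected with $q+1$ ellipsoids with arbitrary centers, even if $R$ is a known diagonal matrix.

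*Proof:* Write $a=(z;a_n)$ and take $R^{-1}=\operatorname{diag}(I/2,1)$. On the sphere, the objective is $(1+|a_n|^2)/2$ and $\nu=-|a_n|^2$. After normalization, impose the ellipsoidal constraints

$$g+p_j^Th+K(\|a\|^2-1)\le\ell^{-3},\qquad j=0,\dots,q.$$

In the planted case there is a feasible point with $a_n=0$, so every $\varepsilon$-solution has $|a_n|^2\le2\varepsilon$. Its first block then satisfies $\tilde f_j(z)\le\ell^{-3}+O(\varepsilon)$ for all $j$. For $c'$ small enough, (15) excludes such a vector in the null case. The rest is step 5 of Section III-C. ∎

Thus, in high dimension and up to logarithmic factors, the complex norm-constrained Capon problem needs at most $\varepsilon^{-1/2}$ queries with one ellipsoid and at least $\varepsilon^{-3/2}$ with three. Our bounds do not determine the exact exponent for the pure Capon objective with two or more ellipsoids, nor for a general objective with an odd number $q\ge3$ of complex ellipsoids.
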